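# The Exact Cost of Universality for Generalised Preferential Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the universality theorem behind the *generalised preferential Gaussian processes* (GPGP) of Chau, González and Sejdinovic (2022), and replace its density statement by sharp rates valid for arbitrary base kernels. Consider utilities of smoothness $\alpha$ in $d$ dimensions, and put $\gamma=d/\alpha$. If the base kernel approximates them to accuracy $\varepsilon$ with RKHS norm $\varepsilon^{-p}$, then equally smooth preference functions need norm at most $\varepsilon^{-1-(2+\gamma/2)p-o(1)}$, and this exponent is attained. We also determine every possible relation between the two priors. If the base process and GPGP give worst-case mass $\exp(-\varepsilon^{-a})$ and $\exp(-\varepsilon^{-b})$ to $\varepsilon$-neighbourhoods of their targets, the pairs of exponents that occur are exactly those with
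$$a\ge\gamma,\qquad \max\{a,\ 2\gamma-2+4\gamma/a\}\le b\le 2+(2+\gamma/2)a .$$
The results extend to $\mathbb R^d$ and to infinite discrete item spaces, and give posterior contraction rates for any distribution of duels.

## 1 Introduction

Pairwise choices often contain cycles, which no single utility function can explain. Chau et al. (2022) model them by turning a kernel on items into a Gaussian process (GP) prior on skew-symmetric functions. Their main theorem says that a universal base kernel yields a model able to approximate every continuous preference function vanishing at infinity. It does not say how large the approximant's norm must be, or how much prior mass lies near the target. These two quantities control learning guarantees, and we ask what the base kernel determines about them.

We make three contributions.

1. We prove a form of the universality theorem with explicit error and norm bounds, for any kernel on any set. It implies the original theorem.
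2. We find the exact worst-case exponent with which approximation rates pass from utilities to preferences.
3. We characterise all pairs of prior mass exponents of the base GP and GPGP. In particular, no fixed kernel is optimal for both.

Section 2 recalls the model and earlier work. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Background

A duel between items $x,x'\in\mathcal X$ has outcome $y\in\{\pm1\}$ with probability
$$p(y\mid x,x')=\big(1+e^{-y\,g(x,x')}\big)^{-1},\qquad g(x,x')=-g(x',x).\tag{1}$$
Chu and Ghahramani (2005) take $g(x,x')=f(x)-f(x')$, where the utility $f$ is a GP with kernel $k$. GPGP instead gives $g$ the covariance
$$k_E((u,u'),(v,v'))=k(u,v)k(u',v')-k(u,v')k(u',v),$$
a kernel due to Pahikkala et al. (2010). We write $H$ and $H_E$ for the reproducing kernel Hilbert spaces (RKHSs) of $k$ and $k_E$, and $u\wedge v=u\otimes v-v\otimes u$. A skew-symmetric $h\in H\otimes H$ satisfies $\langle h,k(\cdot,v)\wedge k(\cdot,v')\rangle=2h(v,v')$. Hence $H_E$ is the skew-symmetric part of $H\otimes H$, and $\|h\|_{H_E}^2=\frac12\|h\|_{H\otimes H}^2$.

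Let $\mathcal X$ be locally compact Hausdorff, and let $C_{0,ss}$ denote the skew-symmetric part of $C_0(\mathcal X\times\mathcal X)$. Chau et al. (2022, Theorem 1) prove that if $k$ is $c_0$-universal, meaning that $H$ is a dense subspace of $C_0(\mathcal X)$, then $H_E$ is dense in $C_{0,ss}$. The compact metric case is due to Waegeman et al. (2012).

Related density theorems cover tensor product kernels (Szabó and Sriperumbudur, 2018), antisymmetric kernels in many arguments (Klus et al., 2021), and GP choice models on finite sets (Benavoli and Azzimonti, 2026). These statements are qualitative. The closest quantitative work we know is Pahikkala et al. (2015), who compare the effective dimension and $L^2$ regularisation bias of a pairwise kernel before and after antisymmetrisation. Our hypotheses concern only the kernel on single items, and our errors are uniform.

Several of our tools are classical. The link between prior mass and RKHS approximation is due to Kuelbs et al. (1994), and its statistical use to van der Vaart and van Zanten (2008a,b). Our packing argument follows Kuelbs and Li (1993). We treat centred small balls by the method of Li and Linde (1999) and Kühn and Linde (2002), and we use the Gaussian rounding of Rietz (1974). Our extremal kernels use a three-way Kashin splitting, a device known from proofs of Grothendieck's inequality (see Pisier, 1986). A similar orthogonality obstruction appears for product codes (Kalachev and Panteleev, 2022). To our knowledge, the sharp exponent in Theorem 2 and the region in Theorem 3 are new.

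## 3 Methodology

### 3.1 Universality with a norm bound

Let $\psi:\mathcal X\to\mathbb R^n$ satisfy $\|\psi(x)\|_1\le1$ for all $x$, as a soft assignment of items to $n$ groups does. A skew-symmetric matrix $G$ defines the preference function $g_{\psi,G}(x,x')=\psi(x)^\top G\psi(x')$. We call $(\theta,R)$ *feasible* for $\psi$ if every utility $\xi^\top\psi$, $\xi\in\{\pm1\}^n$, is within uniform distance $\theta$ of an element of $H$ of norm at most $R$.

**Theorem 1 (Norm-controlled universality).** *Let $k$ be any kernel on any set, and let $(\theta_1,R_1)$ and $(\theta_2,R_2)$ be feasible for $\psi$. For each skew-symmetric $G$ with entries in $[-1,1]$ there is $h\in H_E$ with*
$$\|h-g_{\psi,G}\|_\infty\le\theta_1+(1+\theta_1)\sqrt{2n}\,\theta_2,\qquad \|h\|_{H_E}\le\sqrt{\pi/2}\,R_1R_2 .$$

This contains the theorem of Chau et al. By Stone–Weierstrass and antisymmetrisation, multiples of the functions $g_{\psi,G}$ with $\psi\in C_0(\mathcal X)^n$ are dense in $C_{0,ss}$. For a $c_0$-universal kernel, every $\theta>0$ is feasible with some finite $R$.

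### 3.2 The cost of universality

To state rates we need a class $\mathcal F$ of utilities and a class $\mathcal G$ of preference functions of matching regularity. The main example is a pair of Hölder balls on $[0,1]^d$, for which $\gamma=d/\alpha$ and the conditions below are standard properties of wavelets. Throughout, $C,c>0$ are constants independent of the level $\ell$, the accuracy $\varepsilon$ and the target function.

**Definition 1 (Classes of dimension $\gamma$).** Let $\mathcal X$ be locally compact Hausdorff. Let $\mathcal F\subset C_0(\mathcal X)$ and $\mathcal G\subset C_{0,ss}$ be convex and symmetric about zero, with $\operatorname{span}\mathcal F$ dense in $C_0(\mathcal X)$. The pair has *dimension* $\gamma>0$ if there are scales $\eta_\ell=\eta^\ell$ with $\eta\in(0,1)$, families $(w_\lambda)_{\lambda\in\Lambda_\ell}$ in $C_0(\mathcal X)$ with disjoint index sets, and maps $\psi^\ell:\mathcal X\to\mathbb R^{n_\ell}$, $\ell\ge0$, with the following properties.

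- **(A1)** We have $|\Lambda_\ell|,n_\ell\le C\eta_\ell^{-\gamma}$, $\sum_{\lambda\in\Lambda_\ell}|w_\lambda|\le C$ and $\|\psi^\ell(x)\|_1\le1$.
- **(A2)** Each $f\in\mathcal F$ equals $\sum_\ell\sum_{\lambda\in\Lambda_\ell}f_\lambda w_\lambda$ with $|f_\lambda|\le C\eta_\ell$. Each $g\in\mathcal G$ equals $\sum_\ell g_{\psi^\ell,G_\ell}$, where $G_\ell$ is skew-symmetric with entries bounded by $C\eta_\ell$.
- **(A3)** For every sign vector $\xi$, we have $\eta_\ell\,\xi^\top\psi^\ell\in C\mathcal F$. Moreover, $\xi^\top\psi^\ell$ is a combination of the $w_\lambda$ of levels at most $\ell$, with coefficients bounded by $C$.
- **(A4)** For large $\ell$ there is $\Lambda'_\ell\subset\Lambda_\ell$ with $|\Lambda'_\ell|\ge c\eta_\ell^{-\gamma}$. Each $\lambda\in\Lambda'_\ell$ has a signed measure $\nu_\lambda$ of total variation at most $C$, with $\nu_\lambda(w_{\lambda'})=\delta_{\lambda\lambda'}$ for $\lambda'$ of every level. For coefficients in $[-1,1]$ indexed by $\Lambda'_\ell$, with $G$ skew-symmetric,
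$$\eta_\ell\sum\xi_\lambda w_\lambda\in C\mathcal F,\qquad \eta_\ell\sum G_{\lambda\lambda'}\,w_\lambda\otimes w_{\lambda'}\in C\mathcal G .$$
- **(A5)** There are items $x_0,x_1$ such that each $f\in\mathcal F$ equals $g_0(\cdot,x_0)+g_1(\cdot,x_1)$ for some $g_0,g_1\in C\mathcal G$.

These conditions do not involve the kernel. We fix such a pair from now on.

**Definition 2 (Cost exponents).** Let
$$\Phi(\varepsilon)=\sup_{f\in\mathcal F}\ \inf\{\|u\|_H:\ u\in H,\ \|u-f\|_\infty\le\varepsilon\},$$
and define $\Phi_E$ in the same way from $\mathcal G$ and $H_E$. The *exponent* of a function $\Psi$ is $\inf\{u>0:\Psi(\varepsilon)=O(\varepsilon^{-u})\text{ as }\varepsilon\to0\}$. In both places $\inf\emptyset=\infty$. We write $p$ and $q$ for the exponents of $\Phi$ and $\Phi_E$.

**Theorem 2 (Sharp cost of universality).** *There is $C$, depending only on the classes, such that for every kernel and every $\varepsilon\in(0,1]$ with $\Phi(\varepsilon^{1+\gamma/2})<\infty$,*
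$$\Phi_E\big(C\varepsilon\log(e/\varepsilon)\big)\le C\varepsilon^{-1}\,\Phi(\varepsilon)\,\Phi(\varepsilon^{1+\gamma/2}).\tag{2}$$
*Every kernel satisfies*
$$p\le q\le1+(2+\gamma/2)p.\tag{3}$$
*For each finite $p>\max\{0,\gamma/2-1\}$, some continuous $c_0$-universal kernel with cost exponent $p$ attains the upper bound in (3).*

For a Sobolev kernel, smoothing in both variables gives the exponent $2p+1$. The additional term $\gamma p/2$ arises because a general kernel may approximate utilities efficiently only through a nonlinear rule, which cannot be applied to each variable in turn.

### 3.3 Prior mass

Suppose now that $k\ne0$ is the covariance of a centred Gaussian random element $W$ of $C_0(\mathcal X)$. We call such kernels *admissible*. Then $k_E$ is the covariance of a Gaussian element $W_E$ of $C_{0,ss}$ (Lemma 3), which is the GPGP prior. Universality says exactly that this prior gives positive mass to every open ball. We measure how much.

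**Definition 3 (Prior mass exponents).** Let $a$ and $b$ be the respective exponents of
$$\sup_{f\in\mathcal F}-\log P(\|W-f\|_\infty<\varepsilon),\qquad \sup_{g\in\mathcal G}-\log P(\|W_E-g\|_\infty<\varepsilon).$$

**Theorem 3 (Exact range of prior mass exponents).** *For an admissible kernel, $a$ is finite if and only if $b$ is finite. A finite pair $(a,b)$ arises from an admissible kernel if and only if*
$$a\ge\gamma,\qquad \max\Big\{a,\ 2\gamma-2+\frac{4\gamma}{a}\Big\}\le b\le2+\Big(2+\frac\gamma2\Big)a.\tag{4}$$
*The kernel can be chosen continuous and $c_0$-universal.*

The smallest possible exponents are therefore $a=\gamma$ and $b=2\gamma$, and they are incompatible. If $b=2\gamma$, then $a=2\gamma$. If $a=\gamma$, the possible values of $b$ are exactly the interval $[2\gamma+2,\ 2\gamma+2+\gamma^2/2]$.

### 3.4 Learning from duels

**Corollary 1 (Posterior contraction).** *Let $k$ be admissible with $a<\infty$. Draw $n$ duels independently from any Borel distribution $Q$ on $\mathcal X\times\mathcal X$, with outcomes following (1) for some $g\in\mathcal G$. For every $v>2+(2+\gamma/2)a$, the GPGP posterior for the winning probability contracts around the truth in $L^2(Q)$ at rate $n^{-1/(2+v)}$.*

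## 4 Examples

Let $\alpha,\beta>0$. Write $\alpha=j+\alpha'$ with $j$ an integer and $\alpha'\in(0,1]$, and let $C^\alpha$ be the Hölder space $C^{j,\alpha'}$. Appendix E verifies Definition 1 for the following classes, in which members of $\mathcal G$ are always skew-symmetric.

| $\mathcal X$ | $\mathcal F$ | $\mathcal G$ | $\gamma$ |
|---|---|---|---|
| $[0,1]^d$ | restrictions of the unit ball of $C^\alpha(\mathbb R^d)$ | restrictions of the unit ball of $C^\alpha(\mathbb R^{2d})$ | $d/\alpha$ |
| $\mathbb R^d$ | unit ball of $C^\alpha$, with $\lvert f(x)\rvert\le(1+\lvert x\rvert)^{-\beta}$ | unit ball of $C^\alpha$, with $\lvert g(x,x')\rvert\le(1+\max\{\lvert x\rvert,\lvert x'\rvert\})^{-\beta}$ | $d/\alpha+d/\beta$ |
| $\mathbb N$ | $\lvert f(i)\rvert\le i^{-\beta}$ | $\lvert g(i,j)\rvert\le\max\{i,j\}^{-\beta}$ | $1/\beta$ |

For instance, take Lipschitz targets on five bounded covariates, so that $\gamma=5$. The best GPGP exponent is $10$. Base kernels that are optimal for utilities produce every GPGP exponent from $12$ to $24.5$, and no others.

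## 5 Conclusion and Discussion

Universality passes from $k$ to $k_E$ with a cost whose worst-case exponent we have determined, and (4) lists all constraints between the prior mass exponents of the two models. A base kernel chosen for rankable data can be polynomially suboptimal for inconsistent preferences.

Sharpness here concerns exponents of norms and prior masses for a fixed kernel. We do not determine logarithmic factors, prove lower bounds on $L^2(Q)$ contraction, or treat hyperparameters that change with the sample size. Kernels with superpolynomial cost, or whose sample paths do not vanish at infinity, receive quantitative bounds from Theorems 1 and 2 only.

# Appendix

## A Proof of Theorem 1 and the bounds in Theorem 2

**Lemma 1 (Linear selection).** *If $(\theta,R)$ is feasible for $\psi$, there is a linear map $T:\mathbb R^n\to H$ with $\|T\xi\|_H^2\le2R^2$ for all sign vectors $\xi$, such that $\Delta_T(x)=((Te_j)(x)-\psi_j(x))_j$ satisfies $\|\Delta_T(x)\|_2^2\le2\theta^2$ for all $x$.*

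*Proof.* Choose approximants $u_\xi$ as in the definition of feasibility, and let $H_0$ be their finite-dimensional span. Let $P_0$ be uniform on $\{\pm1\}^n$. The linear maps $T:\mathbb R^n\to H_0$ with
$$\mathbb E_{P_0}\|T\xi\|_H^2\le2R^2,\qquad\sup_x\|\Delta_T(x)\|_2^2\le2\theta^2$$
form a compact convex set $\mathcal K$.

Given any distribution $P$ on signs, put $\bar P=(P+P_0)/2$. Let $\xi\mapsto T\xi$ be the orthogonal projection of $\xi\mapsto u_\xi$ onto the linear maps in $L^2(\bar P;H_0)$. This projection acts coordinatewise in $H_0$, so it commutes with evaluation at $x$. Its scalar version fixes $\xi\mapsto\xi^\top\psi(x)$. Since projections are contractions,
$$\mathbb E_{\bar P}\|T\xi\|_H^2\le R^2,\qquad\mathbb E_{\bar P}\big(\xi^\top\Delta_T(x)\big)^2\le\theta^2.$$
As $P,P_0\le2\bar P$, we obtain $T\in\mathcal K$ and $\mathbb E_P\|T\xi\|_H^2\le2R^2$.

The function $\mathbb E_P\|T\xi\|_H^2$ is continuous, convex in $T$ and linear in $P$. By the minimax theorem, a single $T\in\mathcal K$ satisfies this bound for every $P$, including point masses. ∎

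**Proof of Theorem 1.** Take $T$ from Lemma 1 for $(\theta_2,R_2)$. Each column of $G$ is a convex combination of sign vectors. Hence there are $v_j\in H$ with $\|v_j\|_H\le R_1$ and $v_j=\psi^\top Ge_j+\zeta_j$, where $\|\zeta_j\|_\infty\le\theta_1$. Put $h_0=\sum_jv_j\otimes Te_j$, so that
$$h_0(x,x')=\big(G^\top\psi(x)+\zeta(x)\big)^\top\big(\psi(x')+\Delta_T(x')\big).$$
We have $\|G^\top\psi(x)\|_\infty\le1$ and $\|\Delta_T(x')\|_1\le\sqrt{2n}\,\theta_2$. Thus $h_0$ satisfies the stated error bound.

For the norm we may assume $R_1>0$. Let $\Gamma$ be the Gram matrix of the $v_j/R_1$, with its diagonal raised to one. Take $Z\sim N(0,\Gamma)$ and $\xi=\operatorname{sign}Z$. Then $\mathbb E\xi Z^\top=\sqrt{2/\pi}\,\Gamma$, and expanding the covariance of $\xi-\sqrt{2/\pi}\,Z$ gives $\mathbb E\xi\xi^\top\succeq(2/\pi)\Gamma$. Therefore
$$\|h_0\|_{H\otimes H}^2\le R_1^2\operatorname{tr}(\Gamma\,T^*T)\le\tfrac\pi2R_1^2\,\mathbb E\|T\xi\|_H^2\le\pi R_1^2R_2^2.$$
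Let $h(x,x')=\frac12(h_0(x,x')-h_0(x',x))$. This increases neither the error nor the tensor norm, and $\|h\|_{H_E}^2=\frac12\|h\|^2_{H\otimes H}$. ∎

**Proof of (2) and (3).** Put $\delta=\varepsilon^{1+\gamma/2}$ and expand $g\in\mathcal G$ as in (A2). The levels with $\eta_\ell<\varepsilon$ have total uniform norm at most $C\varepsilon$, and we discard them. At each remaining level, (A3) gives the feasible pairs
$$\big(C\varepsilon/\eta_\ell,\ C\Phi(\varepsilon)/\eta_\ell\big),\qquad\big(C\delta/\eta_\ell,\ C\Phi(\delta)/\eta_\ell\big).\tag{5}$$
After rescaling $G_\ell$, Theorem 1 approximates $g_{\psi^\ell,G_\ell}$ with error at most $C(\varepsilon+\eta_\ell^{-\gamma/2}\delta)\le C\varepsilon$ and norm at most $C\Phi(\varepsilon)\Phi(\delta)/\eta_\ell$. There are at most $C\log(e/\varepsilon)$ such levels, and the norms sum geometrically. This proves (2), and hence the upper bound in (3).

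For $h\in H_E$ we have $\|h(\cdot,x_i)\|_H\le\sqrt{2k(x_i,x_i)}\,\|h\|_{H_E}$. With (A5) this gives $\Phi(C\varepsilon)\le C_k\Phi_E(\varepsilon)$ for a constant $C_k$ depending on the kernel. Thus $p\le q$. ∎

## B Necessity in Theorem 3, and proof of Corollary 1

The space $C_0(\mathcal X)$ is separable by (A2). For a centred Gaussian element $Y$ of a separable Banach space, put $S_Y(\varepsilon)=-\log P(\|Y\|<\varepsilon)$. Let $l_n(Y)$ be the infimum of $\mathbb E\|Y''\|$ over decompositions $Y\overset d=Y'+Y''$ into independent centred Gaussian elements with $Y'$ of rank less than $n$. We use three published facts.

**(F1)** (Kuelbs et al., 1994; van der Vaart and van Zanten, 2008b, Lemma 5.3.) For $f$ in the closure of the RKHS $H_Y$, let
$$\phi_f(\varepsilon)=\tfrac12\inf\{\|h\|_{H_Y}^2:\|h-f\|\le\varepsilon\}+S_Y(\varepsilon).$$
Then $\phi_f(\varepsilon)\le-\log P(\|Y-f\|<\varepsilon)\le\phi_f(\varepsilon/2)$. The closure of $H_Y$ is the support of $Y$.

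**(F2)** (Li and Linde, 1999.) Let $u>0$. If $l_n(Y)=O(n^{-1/u})$, then $S_Y(\varepsilon)=O(\varepsilon^{-u})$. If $S_Y(\varepsilon)=O(\varepsilon^{-u})$, then $l_n(Y)=O(n^{-1/u}\log n)$.

**(F3)** (A consequence of the inequality of Chevet, 1978.) For finite families in $C_0(\mathcal X)$ and independent standard normal coefficients,
$$\mathbb E\Big\|\sum Z_{ij}\,u_i\otimes v_j\Big\|_\infty\le C\ \mathbb E\Big\|\sum Z_iu_i\Big\|_\infty\ \mathbb E\Big\|\sum Z_jv_j\Big\|_\infty,$$
with an absolute constant $C$.

**Lemma 2 (Dyadic decomposition).** *Let $s$ be the exponent of $S_W$, and let $u>s$. Then $H$ is an orthogonal sum $\bigoplus_{i\ge0}H_i$ with $\dim H_i\le2^i$, such that the component of $W$ in $H_i$ has mean uniform norm at most $C2^{-i/u}$.*

*Proof.* By (F2), $W\overset d=W_i'+W_i''$ with $W_i'$ of rank less than $2^i$ and $\mathbb E\|W_i''\|_\infty\le C2^{-i/u}$. The covariance of $W_i'$ corresponds to an operator $0\preceq A_i\preceq I$ on $H$, whose range $U_i$ has dimension less than $2^i$. The projection onto $U_i^\perp$ is dominated by $I-A_i$. By Jensen's inequality, the component of $W$ in any closed subspace of $U_i^\perp$ therefore has mean norm at most $\mathbb E\|W_i''\|_\infty$.

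Take $H_i=(U_0+\dots+U_i)\ominus(U_0+\dots+U_{i-1})$. The component orthogonal to all $U_i$ has mean norm zero, so these spaces exhaust $H$. ∎

**Lemma 3 (Centred small balls).** *For admissible $k$, the Gaussian element $W_E$ exists, and $S_{W_E}$ has the same exponent $s$ as $S_W$.*

*Proof.* For an orthonormal basis $(e_i)$ of $H$, the series $\sum Z_ie_i$ converges in mean norm to a copy of $W$. By (F3), the square partial sums of $Y=\sum Z_{ij}\,e_i\otimes e_j$ are Cauchy in mean norm. Then $W_E(x,x')=(Y(x,x')-Y(x',x))/\sqrt2$ has covariance $k_E$.

Let $u>s$ and adapt the basis to Lemma 2. The blocks $H_i\otimes H_j$ with $i+j\le J$ have total rank at most $C(J+1)2^J$. By (F3), the remaining blocks have total mean norm at most $C(J+1)2^{-J/u}$. Thus $l_n(W_E)\le n^{-1/u+o(1)}$, and (F2) bounds the exponent of $S_{W_E}$ by $u$.

Conversely, choose $x$ with $k(x,x)>0$. Comparing covariances gives
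$$\sqrt{k(x,x)}\,W\overset d=W_E(\cdot,x)+Z\,k(\cdot,x)$$
with $Z$ an independent standard normal. Hence $S_W(C\varepsilon)\le S_{W_E}(\varepsilon)+\log(1/\varepsilon)+C$ for $\varepsilon\le1$. ∎

Lemma 3 and (F1) give, with infinite values allowed,
$$a=\max\{2p,s\},\qquad b=\max\{2q,s\}.\tag{6}$$
Together with (3), this yields $a\le b\le2+(2+\gamma/2)a$. In particular, $a$ and $b$ are finite together.

Assume they are finite. By (A4), for $\varepsilon=c\eta_\ell$ the class $\mathcal F$ contains $\exp(c\varepsilon^{-\gamma})$ points that are $2\varepsilon$-separated, and $\mathcal G$ contains $\exp(c\varepsilon^{-2\gamma})$ such points. The open $\varepsilon$-balls around them are disjoint. One of the balls for $\mathcal F$ therefore has mass at most $\exp(-c\varepsilon^{-\gamma})$, which proves $a\ge\gamma$.

Now take $u>a$ and $v>b$. Put $\chi=(v+2)/(u+2)$ and $\kappa=\varepsilon^{1-\chi}$. By (6) and (F1) applied to $\kappa W_E$, uniformly over $g\in\mathcal G$,
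$$-\log P(\|\kappa W_E-g\|_\infty<\varepsilon)\le C\big(\kappa^{-2}\varepsilon^{-v}+(\kappa/\varepsilon)^u\big)=2C\varepsilon^{-u\chi}.$$
The packing of $\mathcal G$ forces $2\gamma\le u\chi$. Letting $u\downarrow a$ and $v\downarrow b$ gives $2\gamma(a+2)\le a(b+2)$, the remaining inequality in (4). ∎

**Proof of Corollary 1.** Theorem 3.2 of van der Vaart and van Zanten (2008a) concerns logistic classification with a GP prior and i.i.d. covariates of law $Q$. It gives contraction of the class probability in $L^2(Q)$ at rate $\varepsilon_n$ whenever the true function $g$ is in the support of the prior and $\phi_g(\varepsilon_n)\le n\varepsilon_n^2$. Here $v>b$, so (F1) gives $\phi_g(\varepsilon)\le\varepsilon^{-v}$ for small $\varepsilon$. The choice $\varepsilon_n=n^{-1/(2+v)}$ meets the condition. ∎

## C Kernels with prescribed exponents

**Lemma 4 (Three-way splitting).** *There is an absolute constant $K$ with the following property. For $N=3M$, there is an orthogonal decomposition $\mathbb R^N=E_0\oplus E_1\oplus E_2$ into $M$-dimensional spaces such that, for each $v\in E_0$ and $\omega\in\{1,2\}$, some $z\in E_\omega$ satisfies $\|v+z\|_\infty\le K\|v\|_2/\sqrt N$.*

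*Proof.* By the theorem of Kashin (1977; see Pisier, 1989, Chapter 6), with probability greater than $1/2$, all vectors $x$ in a uniformly random $2M$-dimensional subspace satisfy $\|x\|_2\le K\|x\|_1/\sqrt N$. Hence some orthogonal decomposition has this property for both $E_1^\perp$ and $E_2^\perp$. By duality,
$$\min_{z\in E_\omega}\|v+z\|_\infty=\max\{\langle v,x\rangle:x\in E_\omega^\perp,\ \|x\|_1\le1\}\le K\|v\|_2/\sqrt N.\qquad∎$$

**Proposition 1.** *Let $s_0>0$, $r>-1/2$ and $\tau\in[0,1]$, with $\tau=0$ if $r\le0$. Assume that $t:=r+1-\gamma/2\ge\gamma/s_0$. Then there is a continuous, admissible, $c_0$-universal kernel with*
$$s=s_0,\qquad p\le r_+:=\max\{r,0\},\qquad q=q_0:=2r+1+\tau\gamma r/2 .$$

The kernel will offer cheap approximations of certain utilities, at the price of small errors. We correlate those errors so that a single measure detects every cheap product of two approximants.

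*Proof.* **Step 1: construction.** Put $\sigma_\ell=\eta_\ell^t$. For all large $\ell$, let $m=m_\ell$ be the largest power of two with $5m\le|\Lambda_\ell'|$, and set
$$L=L_\ell=\lfloor\tfrac\tau2\log_2m\rfloor,\qquad N=N_\ell=3(L+1)m.$$
Then $m\asymp\eta_\ell^{-\gamma}$, $2^L\asymp\eta_\ell^{-\tau\gamma/2}$ and $2^L\le\sqrt m$. Also $ir\ge0$ for $0\le i\le L$, because $L=0$ when $r\le0$.

Choose five disjoint $m$-element subsets of $\Lambda'_\ell$. Call three of them $I_{\ell,0},I_{\ell,1},I_{\ell,2}$ and keep two spare. Choose a strictly increasing map $\ell\mapsto\ell^*>\ell$ with
$$m_{\ell^*}\ge N_\ell,\qquad\sigma_{\ell^*}\le\sigma_\ell\,2^{-L_\ell(r+1)}.\tag{7}$$
Let $J_{\ell,1},J_{\ell,2}$ be $N_\ell$-element subsets of the two spare sets of level $\ell^*$. All the sets $I$ and $J$ are pairwise disjoint. We order each of them, and write $w[I]y=\sum_jy_jw_{I(j)}$. We drop the subscript $\ell$ when it is fixed.

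Apply Lemma 4 in $\mathbb R^N$, and identify $E_0$ isometrically with $\mathbb R^{L+1}\otimes\mathbb R^m$. Let $O$ be an $m\times m$ Hadamard matrix divided by $\sqrt m$. The matrix $(2^{-|i-j|})$ is an autoregressive covariance, so it is the Gram matrix of unit vectors $v_0,\dots,v_L\in\mathbb R^{L+1}$. Define isometries from $\mathbb R^m$ into $E_0$ by
$$V_{1,i}\,y=v_i\otimes y,\qquad V_{2,j}\,y=v_{L-j}\otimes Oy .$$
For $z\in E_1$ and $z'\in E_2$,
$$\langle V_{1,i}y+z,\ V_{2,j}y'+z'\rangle=2^{-|L-i-j|}\,y^\top Oy'.\tag{8}$$

We use two kinds of features at level $\ell$.

- The *plain features* are $\kappa_\lambda w_\lambda$, $\lambda\in\Lambda_\ell$. Here $\kappa_\lambda=\eta_\ell^{\gamma/s_0}$ on $I_0$, $\kappa_\lambda=\sigma_\ell2^{-Lr}$ on $I_1\cup I_2$, and $\kappa_\lambda=\sigma_\ell$ elsewhere.
- For $\omega\in\{1,2\}$ and $0\le i\le L$, the *perturbed features* are the images of an orthonormal basis of $\mathbb R^m\oplus E_\omega$ under
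$$F_{\omega,i}(y,z)=\sigma_\ell2^{-ir}\Big(w[I_\omega]y+2^{-i}\,w[J_\omega](V_{\omega,i}y+z)\Big).$$

The finitely many small levels have only the plain features $\sigma_\ell w_\lambda$, and we set $L_\ell=0$ there. Let $W=\sum_uZ_uu$ and $k=\sum_uu\otimes u$, where $u$ runs over all features and the $Z_u$ are independent standard normals.

**Step 2: admissibility and $s=s_0$.** Level $\ell$ has at most $C(\ell+1)^2\eta_\ell^{-\gamma}$ features. Their Gaussian sum combines at most $C(\ell+1)\eta_\ell^{-\gamma}$ functions $w_\lambda$ from levels $\ell$ and $\ell^*$. Each coefficient has variance at most $(L+2)\eta_\ell^{2\gamma/s_0}$. By (A1) and the Gaussian maximal inequality, the mean uniform norm of this sum is at most $C(\ell+1)\eta_\ell^{\gamma/s_0}$.

These bounds are summable, so $W$ is a Gaussian element of $C_0(\mathcal X)$ and $k$ is continuous. Truncating by level gives $l_n(W)\le n^{-1/s_0+o(1)}$, so $s\le s_0$ by (F2).

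The variables $\nu_\lambda(W)$, $\lambda\in I_0$, are independent $N(0,\eta_\ell^{2\gamma/s_0})$. Hence $S_W(\eta_\ell^{\gamma/s_0})\ge cm_\ell$, which gives $s\ge s_0$.

The features form a Parseval frame of $H$. In particular, $\|\sum c_uu\|_H\le\|c\|_2$. Every $w_\lambda$ belongs to $H$, so $k$ is $c_0$-universal by (A2).

**Step 3: $p\le r_+$.** Expand $f\in\mathcal F$ by (A2), and discard the levels with $\eta_\ell<\varepsilon$. At a remaining level, plain features represent the terms outside $I_1\cup I_2$ exactly, with norm at most $C\eta_\ell^{1-\gamma/2}/\sigma_\ell=C\eta_\ell^{-r}\le C\varepsilon^{-r_+}$.

Let $y$ be the vector of coefficients on $I_\omega$, so that $\|y\|_2\le C\eta_\ell\sqrt m$. If $2^{-L}\eta_\ell\ge\varepsilon$, plain features represent $w[I_\omega]y$ exactly, with norm at most $C(2^{-L}\eta_\ell)^{-r}\le C\varepsilon^{-r_+}$.

Otherwise choose $0\le i\le L$ with $\varepsilon\le2^{-i}\eta_\ell<2\varepsilon$. Lemma 4 provides $z\in E_\omega$ with
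$$\|V_{\omega,i}y+z\|_\infty\le C\eta_\ell\sqrt{m/N},\qquad\|(y,z)\|_2=\|V_{\omega,i}y+z\|_2\le C\eta_\ell\sqrt m .$$
Then $\sigma_\ell^{-1}2^{ir}F_{\omega,i}(y,z)$ is within $C\varepsilon$ of $w[I_\omega]y$, and its norm is at most $C(2^{-i}\eta_\ell)^{-r}\le C\varepsilon^{-r_+}$. Summing over the $O(\log(e/\varepsilon))$ levels proves $p\le r_+$.

**Step 4: $q\le q_0$.** By (A3), plain features represent each $\xi^\top\psi^\ell$ exactly, with norm at most
$$C\sum_{j\le\ell}\eta_j^{-\gamma/2}\,2^{L_jr}/\sigma_j\le C\eta_\ell^{-(r+1+\tau\gamma r/2)}=:R_\ell.$$
So $(0,R_\ell)$ is feasible for $\psi^\ell$. Expand $g\in\mathcal G$ by (A2) and keep the levels with $\eta_\ell\ge\varepsilon$.

If $\tau=0$, use $(0,R_\ell)$ twice in Theorem 1. Level $\ell$ is then represented exactly, with norm at most $C\eta_\ell R_\ell^2=C\eta_\ell^{-q_0}$.

If $\tau>0$, then $r>0$. Use the first pair in (5) as $(\theta_1,R_1)$, and $(0,R_\ell)$ as $(\theta_2,R_2)$. Level $\ell$ is approximated within $C\varepsilon$, with norm at most $C\Phi(\varepsilon)R_\ell\le\varepsilon^{-q_0-o(1)}$ by Step 3.

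In both cases, summing over levels gives $q\le q_0$.

**Step 5: $q\ge q_0$.** Fix a large $\ell$, write $\sigma=\sigma_\ell$, and define the signed measure
$$\mu=\sum_{i,j=1}^mO_{ij}\,\nu_{I_1(i)}\otimes\nu_{I_2(j)}-2^L\sum_{j=1}^N\nu_{J_1(j)}\otimes\nu_{J_2(j)}.$$
Its total variation is at most $C(m^{3/2}+2^LN)\le C(L+1)m^{3/2}$. By (A4), for a small constant $c_1>0$,
$$g=c_1\eta_\ell\sqrt m\sum_{i,j}O_{ij}\,w_{I_1(i)}\wedge w_{I_2(j)}\in\mathcal G,\qquad\mu(g)=c_1\eta_\ell m^{3/2}.$$

Products of features form a Parseval frame of $H\otimes H$. The squared norm of $\mu$ as a functional on that space is therefore $\sum_{u,u'}\mu(u\otimes u')^2$. Put $B=\sigma^4m\,4^{-Lr}$. By biorthogonality and disjointness of the index sets, only three kinds of pairs contribute.

*Both features are perturbed.* By (8),
$$\mu\big(F_{1,i}(y,z)\otimes F_{2,j}(y',z')\big)=\sigma^22^{-(i+j)r}\Big(1-2^{L-i-j-|L-i-j|}\Big)\,y^\top Oy'.$$
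The bracket vanishes if $i+j\le L$, and lies in $[0,1]$ otherwise. Since $\sum O_{ij}^2=m$, each of the $(L+1)^2$ blocks contributes at most $B$.

*One feature is plain with index in $I_1\cup I_2$, and the other is perturbed or of the same kind.* Only the first sum in $\mu$ acts, and the plain feature has weight $\sigma2^{-Lr}$. Each of these $2L+3$ blocks contributes at most $B$.

*One feature is plain with index in $J_1\cup J_2$.* Only the second sum in $\mu$ acts. For $\lambda\in J_1\cup J_2$,
$$\sum_u\nu_\lambda(u)^2\le\sigma_{\ell^*}^2+\sigma^2\sum_{i\ge0}4^{-i}\le3\sigma^2.$$
By (7), these pairs contribute at most $6\cdot4^L\sigma_{\ell^*}^2N\sigma^2\le18(L+1)B$.

Altogether, $|\mu(h)|\le C(L+1)\sqrt B\,\|h\|_{H_E}$ for $h\in H_E$. If $\|h-g\|_\infty\le c\eta_\ell/(L+1)$ with $c$ small enough, the total variation bound gives $\mu(h)\ge\mu(g)/2$. Consequently,
$$\Phi_E\Big(\frac{c\eta_\ell}{L+1}\Big)\ge\frac{c\,\eta_\ell\,m\,2^{Lr}}{(L+1)\sigma^2}\ge\frac{c\,\eta_\ell^{-q_0}}{L+1}.$$
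Since $L=O(\ell)$, this proves $q\ge q_0$. ∎

## D Sharpness in Theorems 2 and 3

**Theorem 2.** Given $p_0>\max\{0,\gamma/2-1\}$, apply Proposition 1 with $r=p_0$, $\tau=1$ and $s_0=\gamma/t$. Then $p\le p_0$ and $q=1+(2+\gamma/2)p_0$. Inequality (3) forces $p=p_0$. ∎

**Theorem 3.** Let $(a,b)$ satisfy (4), and put $s_0=a$.

- If $b\le2a+2$, take $\tau=0$ and $r=(b-2)/4>-1/2$. Then $t=(b+2-2\gamma)/4\ge\gamma/a$ by (4).
- If $b>2a+2$, take $r=a/2$ and $\tau=2(b-2a-2)/(\gamma a)$, which lies in $(0,1]$ by (4). Then $t\ge1\ge\gamma/a$.

In either case Proposition 1 gives a kernel with $s=a$, $2p\le a$ and $2q=b$. Since $b\ge a$, (6) shows that its prior mass exponents are $(a,b)$. ∎

## E Verification of the examples

In all three examples, $\operatorname{span}\mathcal F$ contains the smooth compactly supported functions (on $\mathbb N$, the finitely supported ones), so it is dense.

For (A5), take distinct $x_0,x_1$ and such functions $\chi_0,\chi_1$ with $\chi_i(x_j)=\delta_{ij}$. Put $f_0=(1-\chi_0)f$, $f_1=\chi_0f$ and $g_i=f_i\wedge\chi_i\in C\mathcal G$. Since $f_i(x_i)=0$, we have $g_i(\cdot,x_i)=f_i$. It remains to check (A1)–(A4).

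**The space $\mathbb N$.** Take $\eta_\ell=2^{-\beta\ell}$, $\Lambda_\ell=\Lambda'_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$, $w_i=1_{\{i\}}$, $\nu_i=\delta_i$ and $\psi^\ell=(w_i)_{i<2^{\ell+1}}$. Let $G_\ell$ keep the entries of $g$ with $\max\{i,j\}\in\Lambda_\ell$. All four conditions follow directly.

**Wavelet facts.** For the other two examples, put $\eta_\ell=2^{-\alpha\ell}$ and fix a sufficiently smooth, compactly supported orthonormal multiresolution analysis $(V_\ell)$ on $\mathbb R^d$. Let $\phi_{\ell j}=\phi(2^\ell\cdot-j)$ be its scaling functions and $P_\ell$ its projections. The wavelets of level $\ell\ge1$ span $V_\ell\ominus V_{\ell-1}$, and are likewise dilated without changing their height. We use the following standard properties, on $\mathbb R^d$ and for the product system on $\mathbb R^{2d}$ (Meyer, 1992).

- Supports at one level have bounded overlap.
- The expansion coefficients of a bounded function $u$ are at most $C\|u\|_\infty$.
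- $\|u-P_\ell u\|_\infty\le C\eta_\ell\|u\|_{C^\alpha}$.
- A single-level sum with coefficients bounded by $\eta_\ell$ has $C^\alpha$ norm at most $C$.

For a wavelet $w_\lambda$ we take $\nu_\lambda=w_\lambda\,dx/\|w_\lambda\|_2^2$, which has bounded total variation.

**The cube.** Let $\Lambda_0$ index the $\phi_{0j}$ whose supports meet the cube. For $\ell\ge1$, let $\Lambda_\ell$ index the level-$\ell$ wavelets whose supports meet it, and $\Lambda_\ell'$ those supported inside it. Let $\psi^\ell$ list the $\phi_{\ell j}$ whose supports meet the cube, divided by $\sup_x\sum_j|\phi(x-j)|$.

Each $g\in\mathcal G$ has a skew-symmetric extension in the unit ball, obtained by antisymmetrising any extension. Telescoping $P_\ell f$ and $(P_\ell\otimes P_\ell)g$ gives (A2). The other conditions follow from the listed properties, orthogonality and counting.

**The space $\mathbb R^d$.** Put $\rho_\ell=A2^{\alpha\ell/\beta}$ and $Z_\ell=\{j:|2^{-\ell}j|\le\rho_\ell\}$, so that $|Z_\ell|\asymp\eta_\ell^{-\gamma}$. Let $Q_\ell$ be the orthogonal projection onto the span of the $\phi_{\ell j}$, $j\in Z_\ell$, and let $\psi^\ell$ list these functions, normalised as above. For a large constant $A$, the ranges of the $Q_\ell$ are nested, and the range of $Q_\ell$ consists of functions supported in $|x|\le2\rho_\ell$.

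By the decay assumptions, the coefficients omitted in passing from $P_\ell$ to $Q_\ell$ are $O(\eta_\ell)$. Hence $\|f-Q_\ell f\|_\infty$ and $\|g-(Q_\ell\otimes Q_\ell)g\|_\infty$ are at most $C\eta_\ell$.

Let $\Lambda_0$ index the $\phi_{0j}$ with $j\in Z_0$. For $\ell\ge1$, let $\Lambda_\ell$ index those level-$\ell$ wavelets, and those $\phi_{\ell-1,j}$ with $j\notin Z_{\ell-1}$, whose supports meet $|x|\le2\rho_\ell$. For bounded $u$, the difference $Q_\ell u-Q_{\ell-1}u$ lies in $V_\ell$ and is orthogonal to the range of $Q_{\ell-1}$. It is therefore a combination of the functions indexed by $\Lambda_\ell$, with coefficients bounded by $C$ times its uniform norm. Telescoping gives the expansions in (A2) and (A3), and (A1) follows by counting.

Let $\Lambda_\ell'$ index the level-$\ell$ wavelets supported in $|x|\le\rho_\ell/2$. Each is orthogonal to all other wavelets and to $V_{\ell-1}$. It also lies in the range of $Q_i$ for every $i\ge\ell$, so it is orthogonal to $\phi_{ij}$ for $j\notin Z_i$. This gives the biorthogonality in (A4).

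Finally, a function bounded by $C\eta_\ell$ and supported within distance $C\rho_\ell$ of the origin satisfies the decay bound up to a constant. This gives the class memberships in (A3) and (A4). ∎
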